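# A Short Proof of Splash Chain Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel belief propagation is often scheduled by a priority queue whose decisions depend on the message values, which makes its running time hard to analyze. Gonzalez, Low and Guestrin showed that their ResidualSplash algorithm obtains a $\tau_\epsilon$-approximation on a chain of $n$ vertices with $p$ processors in expected time $O(n/p+\tau_\epsilon)$. This paper gives a short direct proof. The initial Splashes are spaced so that the outermost messages of each arrive at the neighboring roots. Residual then survives only at the roots, and the queue never has a choice to make. The proof uses no lemmas and no load balancing, and its bound holds in the worst case.

## 1 INTRODUCTION

Extra processors speed up belief propagation (BP) only if the schedule gives them useful messages to compute. Chains are the basic test of a schedule, since information must cross them one edge at a time. The ResidualSplash algorithm of [Gonzalez et al., 2009a] performs local forward-backward passes, called Splashes, and places them using a shared queue and the residual heuristic of [Elidan et al., 2006]. Their main result, Theorem 5.3, bounds its running time on chains by $O(n/p+\tau_\epsilon)$.

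Their proof begins with a lemma that a Splash clears the residuals in its interior. A second lemma follows a single residual along the chain. The proof then compares $O(p)$ interacting residuals with independent ones, adds up the work, and divides by $p$. The even division of work in the last step is asserted rather than derived from the behavior of the queue.

A shorter argument appears in [Gonzalez et al., 2009b, Theorem 5.1]; see also the treatment in [Gonzalez, 2012]. There each processor repeatedly sweeps its own block, and information advances one block per iteration. However, that theorem concerns a different algorithm, with a fixed partition and no shared queue. Work by [Aksenov et al., 2020] does analyze a shared, relaxed queue, but for single-message updates on trees with one source of residual.

This paper shows that the shared queue needs no separate analysis. Its contributions are:

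- The observation that suitably spaced roots are the only vertices ResidualSplash ever selects.
- A proof of the chain theorem from this observation, with explicit constants, for every interleaving of the Splashes within a round.

Two ingredients are borrowed. That a sweep clears residuals is the idea of Lemma 5.1 of [Gonzalez et al., 2009a], proved here for overlapping Splashes. Counting one block per round is from [Gonzalez et al., 2009b]. No result of either paper is assumed.

## 2 BELIEF PROPAGATION

Consider a pairwise Markov random field with positive potentials on the chain $1,\dots,n$, where $n\ge2$. Messages are normalized and start out uniform. The BP rule [Pearl, 1988] for a rightward message is

$$m_{i\to i+1}(x_{i+1})\;\propto\;\sum_{x_i}\psi_{i,i+1}(x_i,x_{i+1})\,\psi_i(x_i)\,m_{i-1\to i}(x_i),$$

with the last factor omitted when $i=1$. Thus $m_{i\to i+1}$ is a function of one **input**, $m_{i-1\to i}$, except that $m_{1\to2}$ has no input. Leftward messages are the mirror image.

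An **update** of a vertex takes one atomic step in each direction. The step reads the incoming message and recomputes the outgoing one, as far as these exist. As in [Gonzalez et al., 2009a], running time counts only message computations, at unit cost. The next definition is also theirs.

**Definition 2.1 (Awareness).** *A vertex $j>i$ is **aware** of $i$ once the messages $m_{i\to i+1},\dots,m_{j-1\to j}$ have been computed in this order, possibly with other computations in between. The case $j<i$ is symmetric.*

## 3 $\tau_\epsilon$-APPROXIMATE INFERENCE

Let $m^{(t)}$ be the messages after $t$ iterations of synchronous BP, and let $m^*$ be the exact messages. Write $\|\cdot\|$ for the largest $L_1$ norm over directed edges. Then $\tau_\epsilon$ is the least $t$ with $\|m^{(t)}-m^*\|\le\epsilon$.

**Definition 3.1 ($\tau$-Approximation).** *Message values form a $\tau$-approximation if they result from some sequence of message computations that makes every vertex aware of all vertices within distance $\tau$.*

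This awareness criterion is the one used in the proofs of [Gonzalez et al., 2009a, Theorem 4.2] and [Gonzalez et al., 2009b, Theorem 5.1]. It is stated for values because a residual scheduler omits computations that would change nothing. Corollary 4.2 converts it into a numerical error bound.

For $1\le\tau<n$, a schedule that actually creates this awareness computes all $2(n-1)$ messages, $\tau$ of them in sequence. It therefore takes time at least $\max\{2(n-1)/p,\tau\}$. This is the sense in which $O(n/p+\tau_\epsilon)$ is optimal.

## 4 THE RESIDUALSPLASH ALGORITHM

A **Splash** at $v$ makes two passes over the vertices at distance less than $s$ from $v$. The inward pass updates them in order of decreasing distance from $v$, and the outward pass in order of increasing distance. Call $s$ the **reach**, since the outermost messages arrive at distance $s$. A Splash of size $h$ has reach $h$ if size counts the levels of its search tree, and reach $h+1$ if size is the radius. The theorem covers both conventions.

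The **residual** of a vertex is the largest $L_1$ distance between one of its incoming messages and the value it last read for that message.

ResidualSplash runs in parallel rounds. The Splashes of a round may overlap and interleave arbitrarily, and the round ends when all have finished. We set the residual threshold to $\beta=0$ and measure the time until the approximation is obtained.

> **Algorithm 1: ResidualSplash**
>
> 1. In the first round, run the initial Splashes.
> 2. In each later round, take the $p$ vertices of largest positive residual from the shared queue, or all such vertices if there are fewer, and run a Splash at each.

Let $h=\lceil n/p\rceil$, with reach $s\in\{h,h+1\}$. Space the initial Splashes uniformly, at the vertices of one nonempty residue class modulo $s$, and call these vertices the **roots**. There are at most $\lceil n/s\rceil\le p$ roots.

**Theorem 4.1 (Splash Chain Optimality).** *On any chain of $n$ vertices with $p\le n$ processors, and for every $\tau\ge0$, ResidualSplash with this Splash size and initialization obtains a $\tau$-approximation within $\lceil\tau/s\rceil+1$ rounds. These take time less than $8\tau+16s$. In particular, it obtains a $\tau_\epsilon$-approximation in time $O(n/p+\tau_\epsilon)$ in every execution, and hence in expectation.*

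*Proof of Theorem 4.1.* Call a round *full* if its Splashes are exactly those at the roots. The first round is full. Cut the chain into segments just before each root. A full round sweeps every segment from left to right: the outward pass of the segment's root does so, or, for an initial segment with no root, the inward pass of the first root.

*After a full round, only roots have positive residual.* The first rightward message written by a sweep keeps its value for the rest of the round. Indeed, either it has no input, or it comes from the last update of a root, which lies in no other root's Splash. Recomputing a message from an unchanged input does not change it. So each further vertex of the sweep reads a final value from the left and writes a final value to the right. Hence every non-root has read the final value of its message from the left, if it has one. By symmetry the same holds on the right.

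*Every round may be regarded as full.* There are at most $p$ roots, so after a full round the queue selects all roots of positive residual and nothing else. The Splash at an unselected root contains only vertices of zero residual, and updating these changes nothing. Inserting the omitted Splashes at the start of the round thus makes it full without affecting its outcome. The claim follows by induction.

*Awareness crosses one segment per round.* Let $i<j\le i+\tau$. The vertices $i,\dots,j-1$ include at most $\lceil\tau/s\rceil$ roots, so they meet at most $\lceil\tau/s\rceil+1$ segments. Round $k$ sweeps the $k$th of these segments, so after that many rounds $j$ is aware of $i$. The other direction is symmetric.

A Splash makes two passes over fewer than $2s$ vertices and computes at most two messages per update. The total time is therefore less than $8s(\tau/s+2)=8\tau+16s$. Finally, $s\le 3n/p$. □

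The same rounds also give numerical accuracy and small residuals.

**Corollary 4.2 (Accuracy and Convergence).** *Suppose that $\|m^{(t)}-m^*\|\le\epsilon$ for all $t\ge\tau$, and let $K=\lceil\tau/s\rceil+1$. From the end of round $K$ on, every message is within $\epsilon$ of its exact value. After round $K+1$, every residual is at most $2\epsilon$.*

*Proof.* Regard all rounds as full. Give each message a depth, initially $0$. When a message is computed, its depth becomes one more than that of its input, or $\infty$ if it has no input. By induction over the computations, depths never decrease, and a message of depth $t$ equals its entry in $m^{(t)}$, where $m^{(\infty)}=m^*$.

Awareness within distance $\tau$ makes every depth at least $\tau$, which gives the first claim. In round $K+1$ every vertex rereads its incoming messages. Each residual then compares two values within $\epsilon$ of the same exact message. □

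The hypothesis holds with $\tau=\tau_\epsilon$ whenever the synchronous error is nonincreasing, as it is under the contraction condition of [Gonzalez et al., 2009a, Section 4].

Some such hypothesis is needed to pass from awareness to error, even for synchronous BP. Take five binary variables with node log-odds $3M,-2M,3M,-2M,3M$, and let the edge potentials approach equality constraints. In the limit, a message of $m^{(t)}$ has log-odds equal to the sum over the $t$ nearest upstream vertices, or over all of them if there are fewer. For large $M$ this gives $\tau_{1/2}=2$, yet $m^{(3)}$ has error close to $2$.

### 4.1 SPACING AND SYNCHRONIZATION

The original theorem asks for uniformly spaced initial Splashes, and its proof puts them $n/p$ apart. Section 5.2 of that paper identifies $h=1$ with plain residual BP, which corresponds to $s=h$. With this convention and $p$ dividing $n$, Theorem 4.1 includes the original placement.

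If size means radius, as their description of a tree of height $h$ suggests, the uniform spacing used here is larger by one. Nothing is claimed for spacing $h$ with reach $h+1$. There residual can be left on both neighbors of each root, so the queue may have more candidates than processors.

The original statement also leaves the threshold and the timing model unspecified. Taking $\beta=0$ prevents the algorithm from stopping before the required awareness is reached. Rounds make precise the parallel rounds mentioned in footnote 3 of that paper. Splashes away from the ends of the chain all have the same cost, so at unit speed the model only makes a processor wait when its Splash is shorter or it has none.

## 5 CONCLUSION

When the spacing of the initial Splashes equals their reach, ResidualSplash on a chain selects only its initial roots, and there is a processor for each of them. The dynamic schedule then has the same effect as a fixed one. The $O(n/p+\tau_\epsilon)$ bound follows by counting segments, with no need to follow individual residuals, compare priorities, or balance work.

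## References

V. Aksenov, D. Alistarh, and J. H. Korhonen. Relaxed scheduling for scalable belief propagation. arXiv:2002.11505, 2020.

G. Elidan, I. McGraw, and D. Koller. Residual belief propagation: Informed scheduling for asynchronous message passing. In *UAI*, 2006.

J. E. Gonzalez. *Parallel and Distributed Systems for Probabilistic Reasoning*. PhD thesis, Carnegie Mellon University, CMU-ML-12-111, 2012.

J. E. Gonzalez, Y. Low, and C. Guestrin. Residual Splash for optimally parallelizing belief propagation. In *AISTATS*, PMLR 5, pages 177–184, 2009a.

J. E. Gonzalez, Y. Low, C. Guestrin, and D. O'Hallaron. Distributed parallel inference on large factor graphs. In *UAI*, 2009b. arXiv:1205.2645.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.
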